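# Renegotiated Gadget Games Find Near-Optimal Continuations at Constant Amortized Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who searches during an imperfect-information game would like the least exploitable continuation of whatever it has played so far. Resolving and max-margin gadget games can miss this continuation in every equilibrium. The full gadget finds it, but it grows with each move, so a play of length $T$ costs $\Omega(T^2)$ calls to the value function. Kubíček, Lisý and Sandholm asked whether this growth can be avoided. We show that it can, for every fixed accuracy. We keep the ordinary resolving gadget game and renegotiate its terminal values, so that after every move all of its equilibria are $\varepsilon$-optimal continuations. The past play may be arbitrary, and the amortized number of calls per move does not depend on $T$. We also prove nearly matching lower bounds in the number of information sets and, separately, in $\varepsilon$. Exact continuations need almost quadratically many calls, amortization is necessary, and no summary of constant size can replace the full gadget exactly.

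## 1 Introduction

Strong programs for large games do much of their reasoning during play. Under perfect information this reasoning can ignore the past, because the current position determines the best continuation. Under imperfect information it cannot. The opponent's earlier alternatives determine which hidden states it is willing to enter, and hence which of them the player must defend.

Gadget games represent the past by one number for each of the opponent's information sets [Burch et al., 2014; Moravčík et al., 2016; Brown and Sandholm, 2017]. These numbers usually come from a precomputed blueprint, and the resulting strategy is no more exploitable than that blueprint. Kubíček et al. [2026] identified a stronger target, the *optimal continuation strategy*. They showed that it may be absent from the equilibria of both the resolving and the max-margin gadget game.

The known way to reach this target is the *full gadget* of Milec et al. [2024]. It retains the path from the root and evaluates every branch off that path with a value function. Its size is linear in the number of moves made, so its total cost is quadratic. Milec et al. left a constant-size replacement open. Kubíček et al. asked for a new or modified gadget game that reconstructs optimal continuations without the linear growth.

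This paper has four results.

1. We maintain terminal values for which every equilibrium of the ordinary gadget game is a near-optimal continuation. The amortized number of value-function calls per move is independent of the length of the game. A value-function error $\delta$ adds only $2\delta$ to the loss (Theorem 1).
2. With an exact value function, a second algorithm makes the dependence on the accuracy nearly linear in $1/\varepsilon$ (Theorem 2).
3. The first algorithm has a nearly optimal dependence on the number of information sets, and the second on $\varepsilon$. No algorithm can make every individual move cheap (Theorem 3).
4. A solver that discards the past needs a summary whose size is linear in $T$ or exponential in the number of information sets (Theorem 4).

The algorithms combine known tools. The first uses online gradient descent [Zinkevich, 2003] with sampled updates, in the spirit of Clarkson et al. [2012]. Amortizing work over the few drops of a monotone optimum is standard in partially dynamic matching and packing problems [Jambulapati et al., 2022; Bhattacharya et al., 2023]. The second algorithm follows centroids of shrinking sets, as in nested convex body chasing [Argue et al., 2019], and uses the static optimizer of Dong et al. [2022].

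## 2 Background and Notation

We consider finite two-player zero-sum factored-observation stochastic games [Kovařík et al., 2022]. The players have perfect recall, the public states form a tree, and the end of the game is public. We solve for Player 1, whose total utility lies in $[0,1]$ and is paid at the end.

The *guarantee* of a strategy is its utility against a best response. Its exploitability is the value of the game minus its guarantee. Vector inequalities are coordinatewise, and $y-c$ subtracts the scalar $c$ from every coordinate.

### 2.1 Subgame Solving

A *trunk* is a set of nonterminal public states, closed under taking parents, in which Player 1's behavior has been fixed. Its *frontier* consists of the children of trunk states that lie outside it. The frontier of the empty trunk is the root.

A *move* selects a nonterminal frontier state, fixes Player 1's behavior there in any way, and adds the state to the trunk. In a *single play*, each move selects a child of the previously selected state. The frontier then consists of the current state and the *side states* that the play passed by.

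An *entry* of a frontier state $s$ is an information set of Player 2 in $s$ to which chance and Player 1 give positive reach. Let $E(s)$ be the set of entries, and discard states that have none. We use three size parameters:

- $n$ bounds the number of entries of one state.
- $w$ bounds the number of entries created by one move.
- $N$ counts all entries created so far, including those now inside the trunk.

After $T$ moves, $N\le 1+wT$.

For a strategy $\pi$ that agrees with the trunk, let $x_e(\pi)\in[0,1]$ be the counterfactual best-response value of entry $e$. This is Player 1's expected utility conditional on $e$ when Player 2 best responds from there. Define
$$K_s=\{y\in\mathbb R^{E(s)}: y\le x_s(\pi)\text{ for some }\pi\}.$$
This set is closed and convex, because each $x_e$ is a minimum of linear functions of the sequence-form strategy. It does not change while $s$ remains on the frontier.

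Let $B(z)$ be the value of Player 2's minimization problem in the trunk when each frontier entry $e$ pays $z_e$. Then $B(z)=\min_q\langle q,z\rangle$, where $q$ ranges over the distributions on frontier entries that Player 2 can induce. The function $B$ is monotone and satisfies $B(z-c)=B(z)-c$. The guarantee of $\pi$ is $B(x(\pi))$.

**Definition 1.** Let $W$ be the largest guarantee of a strategy that agrees with the trunk. A subgame strategy is an *$\varepsilon$-optimal continuation* if it is part of a strategy that agrees with the trunk and guarantees at least $W-\varepsilon$.

For a single play and $\varepsilon=0$, this is what the full gadget computes. It coincides with Definition 3 of Kubíček et al. [2026] whenever each of Player 1's information sets on the path precedes one in the subgame. Otherwise we follow the full gadget in fixing whole public states. As in both works, the completion may re-optimize the side states.

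### 2.2 Value Functions

A *call* to the value function specifies a state $s$ and a distribution $p$ on $E(s)$, which amounts to a range of Player 2. The function has *error* $\delta$ if it returns $g\in[0,1]^{E(s)}$ with
$$g-\delta\in K_s,\qquad \langle p,g\rangle\ge \max_{y\in K_s}\langle p,y\rangle-\delta. \tag{1}$$
This holds whenever $g$ is coordinatewise within $\delta$ of the best-response values of an equilibrium strategy for that range. We assume that a valid $\delta$ is known.

## 3 Example

Player 2 secretly chooses heads or tails, and a public fair coin sends the play left or right.

On the left, Player 1 guesses, the guess is flipped with probability $f<1/2$, and a match pays 1. Player 1 can thus obtain the values $(a,1-a)$ for any $a\in[f,1-f]$. On the right, Player 1 either guesses heads or quits for $1/4$. Guessing with probability $\theta$ gives the values $\big(\tfrac{1+3\theta}{4},\tfrac{1-\theta}{4}\big)$. The guarantee is
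$$\tfrac12\min\Big\{a+\tfrac{1+3\theta}{4},\ 1-a+\tfrac{1-\theta}{4}\Big\}.$$

Take the blueprint $a=1/2$, $\theta=0$, which guarantees $3/8$. On the right, only quitting preserves the blueprint values $(1/4,1/4)$. Every equilibrium of either standard gadget game therefore quits.

The unique optimum is $a=f$, $\theta=1-2f$, which guarantees $1/2-f/4$. The resolving gadget game finds it if we change its terminal values to $(1-3f/2,\ f/2)$. The right subgame then concedes something against tails, and the left subgame makes up for it.

The correct terminal values thus depend on how much compensation the side states can supply. In a long game there are many side states, and any new mistake can change what is needed from all of them.

## 4 Renegotiating Promises

We view the terminal values of a gadget game as a promise that the subgame makes to the rest of the game.

**Definition 2.** A vector $y\in K_s$ is an *$\varepsilon$-optimal promise* if every subgame strategy with $x_s\ge y$ is an $\varepsilon$-optimal continuation.

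**Proposition 1.** Build the resolving or max-margin gadget game with an $\varepsilon$-optimal promise in place of the blueprint values. Then Player 1's strategy in every Nash equilibrium is an $\varepsilon$-optimal continuation.

All proofs are in Appendix A. The proposition covers gadget game sequential equilibria with any prior. The gadget has its usual size and is solved in the usual way, so the only additional work is to find the promise.

**Theorem 1.** Let $\varepsilon,\rho\in(0,1)$, and let the value function have error $\delta$. There is a randomized online algorithm with the following property. For any sequence of moves, even one chosen adaptively, with probability at least $1-\rho$ both statements below hold after every move.

- The algorithm holds an $(\varepsilon+2\delta)$-optimal promise for every frontier state.
- The total number of calls so far is
$$O\!\left(\frac{\big(N+\log\frac{1}{\varepsilon\rho}\big)\log(2n)}{\varepsilon^5}\right).$$

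Apart from reading the trunk, its arithmetic cost is $O(n+\log^2N)$ times this bound.

For fixed accuracy and confidence, this is $O(w\log(2n))$ calls per move, amortized. One pass over the full gadget already needs a call for every past side state. The theorem also covers trunks that grow in many directions, such as a search tree kept across matches.

The reason is that a move only removes strategies of Player 1. A strategy that is optimal now was available at every earlier time. It can therefore serve as a single comparator for a learner that runs across many moves.

The exponent of $\varepsilon$ can be reduced at the expense of the other parameters.

**Theorem 2.** Let $\varepsilon\le1/2$, and consider a single play of at most $T\ge2$ moves with an exact value function. An online algorithm can output an $\varepsilon$-optimal promise for the current state after every move, using in total
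$$O\!\left(Tw^3\Big(\frac1\varepsilon+\log T\Big)\log^3\frac{Tw}{\varepsilon}\right)\text{ calls}.$$

## 5 Necessity of the Past

Our lower bounds hold for a single play in which Player 1 follows a blueprint known in advance. The solver knows the game tree and may call an exact value function at any public state. It learns the payoffs of side states only through such calls. We call a solver *$\varepsilon$-correct* if, at each move, it returns an $\varepsilon$-optimal continuation with probability at least $2/3$.

**Theorem 3.** There is a constant $c>0$ for which the following hold.

(a) Suppose $\varepsilon\le c$, $w\ge c^{-1}\log(1/\varepsilon)$ and $T\ge w/\varepsilon$. There are a game and a distribution over plays of at most $T$ moves on which every $\varepsilon$-correct solver makes, in expectation, at least
$$\frac{c\,Tw}{\varepsilon\log(w/\varepsilon)}\text{ calls}.$$

(b) Already for $\varepsilon=c$ and $w=O(\log T)$, some single move requires $\Omega(T)$ calls in expectation.

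For small fixed $\varepsilon$, the optimal amortized cost is therefore $w$ up to logarithmic factors in $w$. In the range of part (a), it is also $1/\varepsilon$ up to factors polynomial in $w$ and $\log T$. Taking $w=\Theta(\log T)$ and $\varepsilon=w/T$ shows that exact continuations need $\Omega(T^2/\log T)$ calls.

Our algorithms remember the side states. To see that this is needed, define a *summary* at a state $s$ as a bit string computed from the whole game and the blueprint. From then on, the solver sees only the summary, the subgame of $s$ with its blueprint and ranges, and the subsequent play.

**Theorem 4.** Let $n\ge4$ be even and $\varepsilon\le1/450$. There is a family of games with a state $s$ at depth $T+1$, having $n$ entries, at which every $\varepsilon$-correct solver needs a summary of
$$\Omega\Big(\min\big\{T,\ (450\varepsilon)^{-(n-2)/4}\big\}\Big)\text{ bits}.$$
Conversely, every frontier state with $n$ entries has a gadget game with at most $(\lceil1/\varepsilon\rceil+1)^n$ auxiliary actions that values each subgame strategy within $\varepsilon$ of the full gadget.

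We read the question of Milec et al. as asking for a constant-size gadget that gives every subgame strategy the same value as the full gadget. Theorem 4 answers it negatively. A gadget with $k$ added nodes, ordinary chance probabilities and bounded payoffs can be rounded to $O(k\log(kn/\varepsilon))$ bits while changing no value by more than $\varepsilon/2$. The rounded gadget is a valid summary. Taking $n=4$ and $\varepsilon=1/(450T^2)$ gives $k=\Omega(T/\log T)$.

## 6 Computing Near-Optimal Promises

### 6.1 Gradient Steps

The algorithm of Theorem 1 keeps a target $\lambda$, initially 1, and a tentative promise $z_e\in[0,1]$ for each frontier entry. Set
$$\eta=\varepsilon/4,\qquad \kappa=\ln\frac{2}{\eta\rho},\qquad Q(N)=\left\lceil\frac{32(2N+\kappa)}{\eta^2}\right\rceil.$$

To **test** a state $s$, start with the uniform $p$ on $E(s)$ and repeat the following $\lceil2\ln(2|E(s)|)/\eta^2\rceil$ times. Call the value function at $p$ and obtain $g$. If $\langle p,z_s-g\rangle>\eta+\delta$, *reject with $p$*. Otherwise multiply each $p_e$ by $\exp(\eta(z_e-g_e))$ and normalize. If no round rejects, *accept*.

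New entries receive arbitrary values in $[0,1]$, for instance their blueprint values, and new states are marked unchecked. After each move, repeat the first applicable step.

1. If some frontier state $s$ is unchecked, test it. If it accepts, mark it checked. If it rejects with $p$, set $z_s\leftarrow z_s-\eta p$.
2. If $B(z)<\lambda-\eta$, sample an entry $e$ from a best response of Player 2 to $z$. Set $z_e\leftarrow z_e+\eta$ and mark the state of $e$ unchecked.
3. Otherwise stop. The promises are $y=z-2\eta-2\delta$.

Each change to $z$ is an *update* and is followed by clipping to $[0,1]$. A *phase* ends when it has made $Q(N)$ updates, for the current $N$. The target then drops by $\eta$ and a new phase begins. Phases continue across moves.

The loss is measured against the current $W$. A player who keeps following one computed continuation needs no new promises and pays the loss once. Those moves can be passed to the algorithm later, when the player departs from that continuation.

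### 6.2 Cutting Planes

The algorithm of Theorem 2 stores promises at only $O(\log T)$ checkpoints, on geometrically growing time scales. Each promise is the centroid of a polytope of candidates. When a promise can no longer be kept, we cut its polytope. When the polytope becomes too small, we renegotiate the next older checkpoint.

A checkpoint tries at most $J$ candidates before passing the problem up. Making consecutive time scales differ by a factor of $2J$ prevents these retries from multiplying across levels. Appendix A.2 gives the full procedure.

## 7 Conclusions and Future Research

An ordinary resolving gadget game can reconstruct near-optimal continuations throughout a long game at a constant amortized number of calls. The past must be stored, but on average only a bounded part of it is revisited per move.

Our results are asymptotic, and we have not run experiments. The joint dependence on $w$ and $\varepsilon$ remains open, and Theorem 2 bounds calls rather than running time. Like the full gadget, our algorithms certify a completion of the current trunk. They do not coordinate separate runs on different plays. Finally, the continual responses of Milec et al. also fix the *opponent's* behavior as play proceeds. This removes the monotonicity we use, so our upper bounds do not cover them.

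## A Theorems and Proofs

**Proof of Proposition 1.** In the resolving gadget game, a strategy guarantees a positively weighted sum of the numbers $\min\{y_e,x_e\}$. Since $y\in K_s$, this sum is maximal exactly when $x_s\ge y$. In the max-margin gadget game, a strategy has a nonnegative guarantee exactly when $x_s\ge y$, and such a strategy exists. In both games, every equilibrium strategy therefore satisfies $x_s\ge y$. ∎

### A.1 Proof of Theorem 1

**Lemma 1.** If a test rejects with $p$, then $\langle p,z_s-x\rangle>\eta$ for every $x\in K_s$. If it accepts, then $z_s-2\eta-2\delta\in K_s$.

*Proof.* The first claim follows from (1). For the second, let $\bar g$ be the average of the $I$ answers. Exponential weights with gains in $[-1,1]$ has average regret at most $\ln|E(s)|/(\eta I)+\eta/2\le\eta$. Hence $z_s-\bar g\le2\eta+\delta$. By convexity, $\bar g-\delta\in K_s$, and $K_s$ is closed downward. ∎

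Write the $k$-th update of a phase, before clipping, as $z^k+\eta d_k$. Here $d_k$ is either $-p$ or a coordinate vector, so $\|d_k\|_2\le1$. Let $\bar d_k$ be the expectation of $d_k$ given everything before the update. Thus $\bar d_k=-p$ in step 1, and $\bar d_k$ is the sampling distribution $q$ in step 2. We use only these properties of $q$:
$$\langle q,z\rangle=B(z),\qquad \langle q,z'\rangle\ge B(z')\ \text{ for all }z'\text{ with coordinates in }[0,1]. \tag{2}$$

**An attainable target is unlikely to be abandoned.** Suppose a phase ends when $N$ entries have been created and $W\ge\lambda$. The phase has made exactly $Q=Q(N)$ updates, because $N$ never decreases. Let $\pi^*$ attain $W$ for the trunk at that moment. Let $x\in[0,1]^N$ list $x_e(\pi^*)$ for all entries created so far.

The strategy $\pi^*$ agrees with every earlier trunk. At each earlier time, therefore, $x_s\in K_s$ for every frontier state, and $B(x)$ equals the guarantee of $\pi^*$, which is at least $\lambda$. Lemma 1 and (2) give
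$$\langle\bar d_k,x-z^k\rangle>\eta\quad\text{for every update of the phase}. \tag{3}$$

Regard each $z^k$ as a vector in $[0,1]^N$. Entries not yet created hold their future initial values, and entries inside the trunk keep their last values. Clipping does not increase the distance to $x$, so
$$\|z^{k+1}-x\|_2^2\le\|z^k-x\|_2^2-2\eta\langle d_k,x-z^k\rangle+\eta^2.$$
Summing over the phase gives
$$\sum_{k=1}^Q\langle d_k,x-z^k\rangle\le \frac N{2\eta}+\frac{\eta Q}2\le\frac{3\eta Q}4.$$
Together with (3), this yields
$$\sum_{k=1}^Q\langle\bar d_k-d_k,\ x-z^k\rangle>\frac{\eta Q}4. \tag{4}$$

The comparator $x$ may depend on the algorithm's random choices, so we need a bound that is uniform in $x$. The left side of (4) is affine in $x$. Hence (4) also holds at some vertex of $[0,1]^N$.

Number the entries in order of creation. Fix a phase, an integer $N$ and a vertex $x\in\{0,1\}^N$, padded with zeros. The summands of (4), taken as zero after the phase ends, are martingale differences. Conditionally on the past, each lies in an interval of length 2. By the Azuma–Hoeffding inequality, (4) has probability at most
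$$\exp(-\eta^2Q(N)/32)\le e^{-2N-\kappa}.$$

Now sum over the vertices, over all $N\ge1$, and over the first $\lceil1/\eta\rceil+1\le2/\eta$ phases. The total is at most $(2/\eta)e^{-\kappa}=\rho$. Outside this event, a phase ends only when $W<\lambda$. In particular, a phase with $\lambda\le0$ never ends, so there are at most $2/\eta$ phases.

**Accuracy.** Since $W$ never increases, $W\le\lambda+\eta$ holds at all times. At step 3 every frontier state is checked, so $y_s\in K_s$ by Lemma 1. Moreover,
$$B(y)\ge\lambda-3\eta-2\delta\ge W-\varepsilon-2\delta.$$
Any subgame strategies that meet these promises combine with the trunk into a strategy with at least this guarantee.

**Calls.** There are at most $2Q(N)/\eta$ updates. Each test either causes an update or checks a state that was new or had been unchecked by an update. There are thus at most $N+2Q(N)/\eta$ tests. Each uses $O(\log(2n)/\eta^2)$ calls, which gives the stated bound.

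**Arithmetic.** A test needs $O(n)$ operations per call. The next lemma handles step 2 and completes the proof. It is a standard balancing argument [Brent, 1974; Cohen and Tamassia, 1995].

**Lemma 2.** With $O(\log^2N)$ amortized work per created entry, one can change a coordinate of $z$, read $B(z)$, or sample from a distribution satisfying (2), each in $O(\log N)$ operations.

*Proof.* Player 2's decision tree computes $B$ by minima and weighted averages. Make this tree binary and contract its unary nodes. Moves change it by at most $N$ leaf splits in total.

A *piece* is a subtree from which at most one smaller subtree, the *hole*, has been removed. Deleting a node divides a piece into at most three pieces, provided that the node lies on the path to the hole when there is one. For a piece without a hole, choose the node so that all parts have at most half its size. For a piece with a hole, choose it so that both parts with holes have at most half its size. Recurse on the parts.

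Rebuild the decomposition of a piece whenever the piece has grown by an eighth since it was built. Sizes then fall by a factor of $5/8$ every two levels, so the depth is $O(\log N)$. Rebuilding a piece of size $m$ costs $O(m\log m)$ and follows $\Omega(m)$ insertions into it. This gives the amortized bound.

A piece with a hole maps the hole's value $v$ to $\min\{\alpha,(1-\gamma)\beta+\gamma v\}$, where $\gamma\in(0,1]$ does not depend on $z$. The term $\alpha$ may be absent, and $\beta$ is absent when $\gamma=1$. Composing with a lower piece $(\alpha',\beta',\gamma')$ gives
$$\alpha''=\min\{\alpha,(1-\gamma)\beta+\gamma\alpha'\},\qquad\gamma''=\gamma\gamma',$$
and $\beta''$ is a fixed weighted average of $\beta$ and $\beta'$.

Hence $B$ is computed by a circuit of minima and averages of depth $O(\log N)$, in which each input affects $O(\log N)$ gates. To sample, descend from the output. Take a smaller input at each minimum, and a random input, according to the weights, at each average. The resulting distribution has $\langle q,z\rangle=B(z)$. For any other $z'$, fixing these choices at the minima can only increase the output. This proves (2). ∎

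### A.2 Proof of Theorem 2

Let $s_0,\dots,s_t$ be the path, with current state $s_t$. Define $K_{a|t}$ like $K_{s_a}$, but using only strategies that agree with the trunk at time $t$. This set shrinks as $t$ grows. For $q\ge0$, let $h_s(q)=\max_{y\in K_s}\langle q,y\rangle$.

A *flow from $a$ to $b$* consists of a distribution $p$ on $E(s_a)$ and a strategy of Player 2 in $s_a,\dots,s_{b-1}$. It induces masses $q_s$ on the entries of the side states of this segment and $q_b$ on $E(s_b)$. These masses sum to 1. Define
$$\mu_{a,b}(u,v)=\min_{\text{flows from }a\text{ to }b}\Big[\sum_s h_s(q_s)+\langle q_b,v\rangle-\langle p,u\rangle\Big].$$
Define $\nu_a(u)$ in the same way, with $b=t$ and with $h_{s_t}(q_t)$ in place of $\langle q_b,v\rangle$. In sequence form the flows are a polytope, so the minimax theorem gives two facts.

- **(F1)** $\mu_{a,b}(u,v)\ge c$ if and only if some strategies in the side states give values at least $u+c$ at $s_a$ when $s_b$ pays $v$.
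- **(F2)** $\nu_a(u)\ge c$ if and only if $u+c\in K_{a|t}$.

We use the following result of Dong et al. [2022, Theorems 1.2 and 4.11]. Consider a sum of convex $L$-Lipschitz functions, where the $i$-th depends on $d_i$ coordinates, and let $m=\sum_i d_i$. Given a point within distance $\Delta$ of a minimizer, $O(m\log(m/\xi))$ subgradient queries to individual terms suffice to minimize the sum within $\xi L\Delta$. The next lemma is a direct application.

**Lemma 3.** Let $u,v$ have coordinates in $[-1,1]$. With $O(w(b-a+1)\log(Tw/\eta))$ calls, one can find a flow within $\eta$ of the minimum defining $\mu_{a,b}$ or $\nu_a$, together with its exact objective value.

*Proof.* Use a variable for the mass of each entry and of each entry–action pair. The constraints are nonnegativity, unit initial mass, conservation at entries, and the fixed transition probabilities. Let $V$ be the sum of their absolute violations. Extend $h_s$ to all vectors by $q\mapsto h_s(q^+)$. This extension is convex, and one call gives its value and a subgradient.

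Any assignment can be repaired into a flow. First replace negative variables by zero. This raises the residuals by at most twice the removed mass, because each variable has total absolute coefficient at most 2 in the equations. Then normalize the initial masses and the action masses at each entry, using the uniform distribution when they are all zero, and propagate forward. Propagation does not expand $\ell_1$ errors. So the initial masses and the final masses each change by at most the total residual.

The objective is 2-Lipschitz in these masses in the $\ell_1$ norm, so the repair raises it by at most $10V$. It therefore suffices to minimize the objective plus $10V$. This is a sum of $O(\sqrt w)$-Lipschitz terms of total dimension $m=O(w(b-a+1))$, with a minimizer within distance $\sqrt m$ of zero. Apply the cited theorem, repair its output, and evaluate the flow with one further call per state. ∎

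**The algorithm.** Set
$$\eta=\frac{\varepsilon}{8\log_2(2T)},\qquad J=\lceil3w\ln(2/\eta)\rceil,\qquad D=2J.$$
Let $H$ be the least integer with $D^H>T$. At time $t$, the checkpoint of level $\ell$ is $t_\ell=D^\ell\lfloor t/D^\ell\rfloor$. Thus $t_0=t$ and $t_H=0$.

Level $H$ stores the target $u^H=\lambda$, initially 1. Each level $\ell<H$ stores a polytope $Y_\ell$ and its centroid $u^\ell$. Whenever $t_\ell$ changes or $u^{\ell+1}$ is assigned, *reset* $Y_\ell$ to $[-1,1]^{E(s_{t_\ell})}$. Every newly assigned centroid is unverified. After each move, repeat the following, using Lemma 3 for every solve.

1. If some level is unverified, take the highest such $\ell$ and solve $\mu_{t_{\ell+1},t_\ell}(u^{\ell+1},u^\ell)$. If the flow found has objective at least $-2\eta$, mark the level verified. Otherwise cut level $\ell$ by the inequality "objective $\ge-2\eta$", viewed as an affine condition on $v$.
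2. If all levels are verified, solve $\nu_t(u^0)$. If the objective is nonnegative, output $u^0-\eta$ and wait for the next move. Otherwise cut level 0 by "objective $\ge0$", viewed as an affine condition on $u$.

To *cut* a level $\ell<H$, intersect $Y_\ell$ with the given inequality. If the remaining volume is at least $\eta^{|E(s_{t_\ell})|}$, assign the new centroid to $u^\ell$. Otherwise solve $\nu_{t_{\ell+1}}(u^{\ell+1})$ and cut level $\ell+1$ by "objective $\ge0$". Cutting level $H$ means lowering $\lambda$ by $\varepsilon/2$.

**Correctness.** Define
$$Z_\ell=\{v\in K_{t_\ell|t}:\ \|v\|_\infty\le1,\ \mu_{t_{\ell+1},t_\ell}(u^{\ell+1},v)\ge-2\eta\}.$$
Every cut of level $\ell$ is valid for $Z_\ell$, and $Z_\ell$ only shrinks between resets. Hence $Z_\ell\subseteq Y_\ell$.

Suppose $u^{\ell+1}-\eta\in K_{t_{\ell+1}|t}$, and let $v^*$ be the values at $s_{t_\ell}$ of a strategy witnessing this. By (F1), $\mu_{t_{\ell+1},t_\ell}(u^{\ell+1},v^*)\ge-\eta$. Lowering each coordinate of $v^*$ by at most $\eta$ lowers this quantity by at most $\eta$. So $Z_\ell$ contains the cube $[v^*-\eta,v^*]$.

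A failed volume test therefore implies $\nu_{t_{\ell+1}}(u^{\ell+1})<-\eta$, by (F2). The flow found then has negative objective, so the cut excludes $u^{\ell+1}$. At the top level this means $W<\lambda$. Hence $W\le\lambda+\varepsilon/2$ at all times.

At an output, $u^0-\eta\in K_{s_t}$, and every verified level has $\mu\ge-3\eta$. Apply (F1) to the $H$ segments, whose side states are disjoint. Any subgame strategy meeting the output then has a completion that guarantees
$$\lambda-(3H+1)\eta\ge W-\varepsilon.$$

**Cost.** Every cut excludes the current centroid. By Grünbaum's theorem [1960], it retains at most a $1-1/e$ fraction of the volume. Hence $u^\ell$ is assigned at most $J$ times per reset.

Let $A_\ell$ count all assignments to $u^\ell$. Then $A_H=O(1/\varepsilon)$ and $A_\ell\le J(A_{\ell+1}+T/D^\ell)$. Since $D=2J$,
$$A_\ell D^\ell\le\tfrac12A_{\ell+1}D^{\ell+1}+JT.$$
Using $D^H\le DT$, we obtain
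$$\sum_\ell A_\ell D^\ell=O\big(JT(1/\varepsilon+H)\big).$$
Each assignment at level $\ell$ causes at most two solves, on segments of length at most $D^{\ell+1}$. The total length solved is therefore $O(J^2T(1/\varepsilon+H))$. Lemma 3 gives the theorem. ∎

### A.3 A Family of Hard Games

**Lemma 4.** For $\gamma\le1/18$ and $M\le(18\gamma)^{-d/2}$, there are vectors $c_1,\dots,c_M\in[0,1]^{2d}$ and distributions $p_1,\dots,p_M$ on the $2d$ coordinates with
$$\langle p_\sigma,c_{\sigma'}-c_\sigma\rangle\ge\gamma\quad\text{whenever }\sigma'\ne\sigma.$$

*Proof.* Take a maximal subset of $[0,1]^d$ with pairwise distances at least $\sqrt{\gamma d}$. The balls of that radius around its points cover the cube, and each has volume at most $(2\pi e\gamma)^{d/2}\le(18\gamma)^{d/2}$. So the subset has at least $M$ points.

Use the quadratic scoring rule. For a point $a$, set $c(a)=(a_l^2,(1-a_l)^2)_{l\le d}$ and $p(a)=\frac1d(1-a_l,a_l)_{l\le d}$. Then $\langle p(a),c(a')-c(a)\rangle=\|a-a'\|_2^2/d$. ∎

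Take $M$ to be a power of two, and fix integers $S,R,r\ge1$. A *word* $\omega=(\sigma_1,\dots,\sigma_r,b)$ consists of $r$ symbols in $[M]$ and a *tag* $b\in\{0,1\}$. Its vector is
$$c(\omega)=(c_{\sigma_1},\dots,c_{\sigma_r},b,1-b)\in[0,1]^m,\qquad m=2dr+2.$$
The game is determined by sets $F_1,\dots,F_S$ of *forbidden* words. It has three parts.

1. Player 2 secretly chooses a coordinate $i\in[m]$ and privately sees a fair coin.
2. There are $S$ stages. In each, Player 1 may end the game by claiming payoff 1, while Player 2 simultaneously and publicly leaves or stays. After heads Player 2 must leave by stage $S$, and after tails it must stay. If it leaves at stage $j$ with no claim made, Player 1 names a word $\omega$. The payoff is $(1-c(\omega)_i)/2$, or 0 if $\omega\in F_j$.
3. If the game continues, there are up to $R$ rounds. In each round Player 1 publicly announces $r$ symbols, one at a time. Before each announcement, Player 2 sends $\log_2M$ public bits, one per step, which do not affect payoffs. At the end of round $k$, Player 1 may pass if $k<R$. Otherwise it completes the round's symbols to a word $\omega$ by choosing a tag. It then receives $(c(\omega)_i+\beta_k)/2$, where $\beta_k=1-k/R$.

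The blueprint never claims, announces the symbol spelled by the preceding bits, and passes when it can. Each move creates at most $3m$ entries. Neither the blueprint nor part 3 depends on the forbidden sets.

**Lemma 5.** Let $24R\varepsilon<\gamma$, and suppose that $\sigma$ has just been announced as the $a$-th symbol of round $k$. Assume the following for a tag $b$.

- Some $F_j$ consists exactly of the words with $a$-th symbol $\sigma$ and tag $1-b$.
- Some word $\omega^*$ with tag $b$ extends this round's announcements and is forbidden nowhere.

Then every $\varepsilon$-optimal continuation chooses tag $b$ with probability greater than $1/2$ when all later bits are zero.

*Proof.* Player 1 can name $\omega^*$ in every side state of part 2. From every frontier state of part 3, it can finish in round $k$ with $\omega^*$. Hence $W\ge(1+\beta_k)/4$.

Fix an $\varepsilon$-optimal continuation. Let $\omega$ be its final word and $k'$ its final round when all later bits are zero. Player 2 may draw $i$ from any distribution $p$, leave at stage $j$ after heads, and follow this path after tails. Comparing the resulting utility with $W-\varepsilon$ gives
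$$\mathbb E[\beta_{k'}-\beta_k]+\mathbb E\langle p,c(\omega)\rangle-\min_{\omega'\notin F_j}\langle p,c(\omega')\rangle\ge-4\varepsilon. \tag{5}$$

Let $\theta=\Pr(k'>k)$, and let $\tau$ be the probability of tag $1-b$. Taking $p$ uniform on the two tag coordinates in (5) gives $\theta\le4R\varepsilon$.

Next, let $p$ put mass $1/2$ on the $a$-th block according to $p_\sigma$. Put mass $\gamma/2$ on the coordinate that indicates tag $b$, and divide the rest equally between the two tag coordinates. Up to an additive constant, $\langle p,c(\omega)\rangle$ equals
$$\tfrac12\langle p_\sigma,c_{\sigma_a}-c_\sigma\rangle+\tfrac\gamma2\,\mathbf 1[\omega\text{ has tag }b].$$
This is at least $\gamma/2$ outside $F_j$, and its expectation is at most $\theta/2+\gamma(1-\tau)/2$. So (5) gives
$$\gamma\tau\le8\varepsilon+\theta\le12R\varepsilon<\gamma/2.\qquad∎$$

### A.4 Proof of Theorem 3

Take $\gamma=1/72$ and $M=2^d$, as Lemma 4 permits. The *null game* has no forbidden words. We count calls in that game when Player 2 stays and sends uniform bits.

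We first fix an exact value function. At the root and at the stage states it returns all ones, since Player 1 can claim. Its answers after a claim and in part 3 are the same in all games. In side state $j$, it returns the payoff vector of the first best allowed word in a fixed order.

A call in side state $j$ *touches* the word that would be used there in the null game. A call at a terminal state below it touches the word named there. An answer differs from the null answer only if the touched word lies in $F_j$.

Fix the bits, an announcement $\sigma$ in position $a$, and a stage $j$. A *hit* is a call that touches a word with $a$-th symbol $\sigma$ and precedes the output for that announcement. For $b\in\{0,1\}$, consider the game in which $F_j$ is as in Lemma 5 and all other forbidden sets are empty.

Run the solver on these two games and on the null game with the same random bits. If the null run has no hit at stage $j$, all three outputs coincide. By Lemma 5, that output is wrong in at least one of the two games. So a hit at stage $j$ has probability at least $1/3$. Each announcement therefore has at least $S/3$ hits in expectation.

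In the null game, a call made while $l$ bits of $\sigma$ are still unseen is a hit with probability at most $2^{-l}$.

**(a)** Set
$$S=\lfloor T/2\rfloor,\quad R=\Big\lfloor\frac1{2000\varepsilon}\Big\rfloor,\quad d=\Big\lceil\log_2\frac w\varepsilon\Big\rceil,\quad r=\Big\lfloor\frac{w-6}{6d}\Big\rfloor.$$
For small enough $c$, we have $R,r\ge1$, $r=\Omega(w/d)$, $24R\varepsilon<\gamma$, $3m\le w$ and $Rr\le M$. The play has at most $T$ moves.

A call can be a hit for the announcement in progress, and it is a hit for each later announcement with probability at most $1/M$. It thus contributes at most $1+Rr/M\le2$ hits in expectation. There are $Rr$ announcements, so the expected number of calls is at least
$$\frac{SRr}{6}=\Omega\Big(\frac{Tw}{\varepsilon\log(w/\varepsilon)}\Big).$$

**(b)** Set $R=r=1$, $S=\lfloor T/2\rfloor$ and $d=\lceil\log_2T\rceil$, and charge any preprocessing to the first move. Suppose that every move costs at most $C$ calls in expectation.

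The moves before the first bit contribute at most $CT/M\le C$ hits. The moves that reveal bits contribute at most $C\sum_{l\ge0}2^{-l}=2C$. The announcement contributes at most $C$. Hence $4C\ge S/3$. ∎

### A.5 Proof of Theorem 4

**Lower bound.** Set $R=r=1$, $S=T$, $d=(n-2)/2$ and $\gamma=25\varepsilon$. Let $M$ be the largest power of two not exceeding $\min\{T,(450\varepsilon)^{-d/2}\}$. For bits $b_1,\dots,b_M$, let $F_j$ contain only the word $(j,1-b_j)$ when $j\le M$, and let it be empty otherwise.

Let $s$ be the first state of part 3. It has $n$ entries. Apart from the summary, nothing the solver sees from $s$ onward depends on $b_1,\dots,b_M$.

Given the summary and an index $j$, simulate the play in which symbol $j$ is announced. The word $(j,b_j)$ is forbidden nowhere. By Lemma 5, the solver's output reveals $b_j$ with probability at least $2/3$. An encoding of $M$ bits with this property has length at least $(1-H_2(1/3))M$, where $H_2$ is the binary entropy [Ambainis et al., 2002].

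**Upper bound.** By the minimax theorem, the full gadget assigns to a subgame strategy with values $v$ the number
$$\varphi(v)=\min_q\Big[\langle q_s,v\rangle+\sum_{s'\ne s}h_{s'}(q_{s'})\Big],$$
where $q$ ranges over Player 2's distributions on the frontier entries. Keep one minimizer for each point of a grid of mesh at most $\varepsilon$ in $[0,1]^n$. Let $\hat\varphi$ be the minimum over these choices only. For any $v\in[0,1]^n$, take a grid point $v'$ with $v'\le v\le v'+\varepsilon$. Then
$$\varphi(v)\le\hat\varphi(v)\le\varphi(v')+\varepsilon\le\varphi(v)+\varepsilon.$$

In the gadget game, Player 2 secretly selects one retained $q$. Chance then moves to entry $e\in E(s)$ with probability $q_e$, drawing a history from the conditional distribution within $e$. With the remaining probability it ends the game, with a payoff whose expected contribution is $\sum_{s'\ne s}h_{s'}(q_{s'})$. This game values each subgame strategy at $\hat\varphi(v)$. ∎
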